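# Two ReLUs per Cone: The Exact Cost of Uniformly Approximating a ReLU Layer by Second-Order Cone Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multivariate Projection Unit (MPU) of Li et al. replaces ReLU by the projection onto an $m$-dimensional second-order cone. Their proof that the MPU is more expressive spends one cone on each ReLU, which multiplies the width by $m$. We determine how much of this factor can be saved. Consider all networks with $k$ such projections, with arbitrary depth, cone dimensions, angles and weights. For $2k\le n$, the least worst-case Euclidean error with which they approximate a layer of $n$ ReLUs on $[-1,1]^n$ is exactly $\frac14\sqrt{n-2k}$. The factor $m$ can therefore be lowered to $m/2$ and no further. We also prove bounds without exact constants for the scalar target $\|x\|_1$ and for mean square error under bounded i.i.d. inputs. Finally, we show that semidefinite cones escape the obstruction.

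## 1 Introduction

An activation function with several inputs can do things that a scalar activation cannot. It also occupies several neurons, so a layer of a given width holds fewer copies of it. A comparison with ReLU has to weigh these two effects.

Li et al. [1] read ReLU as the projection step of Projected Gradient Descent and generalize it to the projection onto a second-order cone in $\mathbb R^m$. Their Theorem 2 states that one such cone represents one ReLU, whereas shallow ReLU networks cannot represent the cone projection, apart from one excluded angle. They deduce that a ReLU layer of width $n$ can be rewritten as an MPU layer of width $mn$ [1, Remark 3]. Their experiments, however, keep the width fixed, and they leave the tradeoff between the size and the number of cones to empirical tuning [1, Appendix G]. Can the factor $m$ be removed, perhaps by adding depth or by accepting a small error?

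Counting neurons does not answer this question. A single cone of large dimension sees every input and acts nonlinearly on every output. With large weights, a few cones approximate inner products and products of a scalar with a vector, and these operations can be composed. Nevertheless, the best possible use of $k$ cones turns out to be the simplest one: compute $2k$ of the ReLUs exactly and replace the others by affine functions.

Our contributions are as follows. Earlier work is discussed in Appendix F.

- **An exact formula.** For $2k\le n$, the optimal worst-case Euclidean error of a $k$-cone network for $n$ ReLUs on the cube is $\frac14\sqrt{n-2k}$ (Theorem 1). With $m$-dimensional cones and a free choice of angle, the least total width that gives arbitrarily small error is $m\lceil n/2\rceil$. For $m\ge3$, the expressivity comparison of [1] thus fails at equal width.
- **Other targets and losses.** At any depth, $o(n)$ cones approximate $\|x\|_1$ uniformly on the cube asymptotically no better than a quadratic polynomial (Theorem 2). For bounded i.i.d. inputs and depth $L$, $o(n/\log 2L)$ cones approximate a ReLU layer in mean square asymptotically no better than an affine map (Theorem 3).
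- **A cone that behaves differently.** When $n$ is a square, one semidefinite cone of dimension below $8n$ approximates $n$ ReLUs on the cube better than any network with fewer than $15n/32$ second-order cones (Proposition 1).

## 2 Simulating ReLU with Cone Projections

### 2.1 Motivation: Width and the Number of Cones

After an orthogonal change of coordinates, the cone of [1] with half-apex angle $\alpha\in(0,\pi/2)$ is
$$C_\alpha^{(m)}=\{(t,h)\in\mathbb R\times\mathbb R^{m-1}:\ \|h\|\le t\tan\alpha\}.$$
Norms without a subscript are Euclidean. Put $\tau=\tan\alpha$ and $r=\|h\|$. For $r>0$, the projection formula of [1, Appendix B] can be written in terms of the single ratio $\kappa=t/r$:
$$
\Pi(t,h)=\big(a(\kappa)\,r,\ b(\kappa)\,h\big),\qquad
(a,b)=\begin{cases}(\kappa,1),&\kappa\ge1/\tau,\\ (0,0),&\kappa\le-\tau,\\ \frac{\tau+\kappa}{1+\tau^2}\,(1,\tau),&\text{otherwise.}\end{cases}\tag{1}
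$$
On the axis, $\Pi(t,0)=(\mathrm{ReLU}(t),0)$.

**Definition 1 ($k$-cone network).** A *$k$-cone network* is a map $F$ computed by
$$y_j=A_j(x,z_1,\dots,z_{j-1}),\quad z_j=\Pi_j(y_j)\quad(j=1,\dots,k),\qquad F(x)=A(x,z_1,\dots,z_k).$$
Here $A_j$ and $A$ are arbitrary affine maps, and $\Pi_j$ projects onto a cone $C_{\alpha_j}^{(m_j)}$ of any dimension $m_j\ge2$ and any angle. The network has *depth at most $L$* if its cones split into $L$ consecutive layers such that each $y_j$ depends only on $x$ and on earlier layers. We write $\mathcal N_k$ for the class of $k$-cone networks, and $y_j=(t_j,h_j)$, $r_j=\|h_j\|$.

The definition allows all skip connections, so it also covers the Leaky MPU of [1].

**Example 1 (two ReLUs from one cone).** Let $\alpha=\pi/4$, take a unit vector $e\in\mathbb R^{m-1}$, and put $u_\pm=(1,\pm e)/\sqrt2$. These vectors are orthonormal, and (1) gives
$$\Pi(x_1u_++x_2u_-)=\mathrm{ReLU}(x_1)\,u_++\mathrm{ReLU}(x_2)\,u_-.$$
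This halves the width used in [1], but still leaves $m-2$ dimensions of each cone idle.

The classical route to a lower bound is a rank argument. The nonlinear part of $F$ takes values in a subspace of dimension at most $\sum_jm_j$. As in the computation of the Kolmogorov widths of a cube [2, Chapter VI], this forces an error of at least $\frac14(n-\sum_jm_j)^{1/2}$ for $n$ ReLUs. That bound is empty as soon as the total width reaches $n$, which is the regime of interest here.

### 2.2 Method

We look for a finite set of inputs on which the whole network preserves affine relations, while ReLU violates them. Formula (1) suggests how to find one: each ratio $t_j/r_j$ should be constant on the set. The first lemma makes these ratios well defined.

**Lemma 1.** Every $k$-cone network is a uniform limit of $k$-cone networks in which $r_j(x)>0$ for all $j$ and $x$.

The required equations are solved by the following form of a theorem of Özaydin [3] and Volovikov [4], known from the topological Tverberg problem.

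**Lemma 2.** Let $G\cong(\mathbb Z/2)^d$ act on a convex polytope $Z$ by linear maps. Let $V$ be a $D$-dimensional real representation of $G$ with no nonzero invariant vector. Then every continuous equivariant map $Z\to V$ has a zero on a face of $Z$ of dimension at most $D$.

Both lemmas are derived in Appendix A. We apply them to $N$ antipodal pairs of inputs. Each cone imposes $2N-1$ equations, whatever its dimension. We choose $Z$ so that each equation destroys at most a fraction $1/N$ of the nonlinearity of one coordinate. The constant $2$ appears as $N\to\infty$.

### 2.3 Expressive Capability with a Fixed Number of Cones

The main theorem allows the ReLUs to have different output weights. Its proof is in Appendix B.

**Theorem 1 (two ReLUs per cone).** Let $c_1\ge\dots\ge c_n\ge0$ and $R(x)=(c_i\,\mathrm{ReLU}(x_i))_{i=1}^n$. For every $k\ge0$,
$$\min_{F\in\mathcal N_k}\ \max_{x\in[-1,1]^n}\|F(x)-R(x)\|=\frac14\Big(\sum_{i>2k}c_i^2\Big)^{1/2}.$$
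The minimum is attained at depth one, using a skip connection and cones of angle $\pi/4$ and any prescribed dimensions.

**Corollary 1.** Suppose all cones have dimension $m$, and let $W=mk$ be the width summed over all hidden layers. If $2W\le mn$, the worst-case Euclidean error for $n$ ReLUs on $[-1,1]^n$ is at least
$$\frac{\sqrt n}{4}\sqrt{1-\frac{2W}{mn}}.$$
If the angle may be chosen freely, the least $W$ that permits arbitrarily small error is $m\lceil n/2\rceil$. That width already permits exact representation on $\mathbb R^n$ with one hidden layer.

This follows from Theorem 1 with $c_i=1$ and from Example 1. The factor $\sqrt n/4$ is the error of the best affine map.

**Remark 1.** At equal width $W=n$, the error is at least $\sqrt{1-2/m}$ times the affine error. This exceeds $57\%$ already for $m=3$. Conversely, a cone projection with $m\ge3$ is not piecewise affine. For these $m$, neither kind of layer contains the other at equal width.

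**Remark 2.** Larger cones can simulate smaller ones [1, Appendix G], but this too requires extra width. A layer of width $W$ with cones of dimension $m'$ represents $2W/m'$ ReLUs. By Corollary 1, cones of dimension $m>m'$ and the same total width cannot approximate these arbitrarily well.

The obstruction does not depend on having many outputs. The next theorem, proved in Appendix C, concerns the scalar function $\|x\|_1=\sum_i(2\,\mathrm{ReLU}(x_i)-x_i)$.

**Theorem 2 (scalar output).** For $1\le k\le n/2$,
$$\frac{n-6k}{8}\ \le\ \inf_{F\in\mathcal N_k}\ \max_{x\in[-1,1]^n}\big|F(x)-\|x\|_1\big|\ \le\ \frac{n-2k+2}{8}.$$

For comparison, the quadratic polynomial $\|x\|^2+n/8$ has error $n/8$.

## 3 Extension: Mean Square Error and Semidefinite Cones

The inputs produced by Lemma 2 could lie in a set of small probability. A different argument, given in Appendix D, shows that the error is also large on average.

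**Theorem 3 (mean square error).** Let $\xi$ be a bounded random variable and $\varphi$ a measurable function, bounded on the range of $\xi$, such that
$$\sigma^2=\min_{a,b\in\mathbb R}\mathbb E(\varphi(\xi)-a\xi-b)^2>0.$$
Let $x\in\mathbb R^n$ have independent coordinates distributed as $\xi$, and apply $\varphi$ coordinatewise. For $k,L\ge1$, every $F\in\mathcal N_k$ of depth at most $L$ satisfies
$$\mathbb E\|F(x)-\varphi(x)\|^2\ \ge\ \sigma^2n\left(1-C\sqrt{\frac kn\log\Big(e+\frac{nL}{k}\Big)}\right),$$
where $C$ depends only on $\varphi$ and the law of $\xi$.

The best affine map has mean square error $\sigma^2n$. For $L$ layers of width $n$ with $m$-dimensional cones we have $k=Ln/m$, so the relative improvement over it is $O(\sqrt{L\log m/m})$.

Li et al. also consider the positive semidefinite cone, at the top of their hierarchy of optimization problems. On diagonal matrices, the semidefinite projection of order $q$ computes $q$ ReLUs, much as in Example 1. One might expect Theorem 1 to hold for it with $q$ in place of $2$. The following construction, proved in Appendix E, shows otherwise.

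**Proposition 1 (semidefinite cones).** Let $n=s^2$. In Definition 1, use projections onto the cone of positive semidefinite matrices of order $4s-1$, whose dimension is less than $8n$. Measure the worst-case Euclidean error for $n$ ReLUs on $[-1,1]^n$. For every $\varepsilon>0$:

1. one projection achieves error at most $\sqrt n/16+\varepsilon$;
2. a number of projections depending only on $\varepsilon$ achieves error at most $\varepsilon\sqrt n$.

By Theorem 1, error $\sqrt n/16$ requires at least $15n/32$ second-order cones.

## 4 Conclusion

For uniform approximation of a ReLU layer on the cube, a second-order cone is worth exactly two ReLUs. Its dimension, the depth of the network and the size of the weights add nothing. This fixes the optimal width overhead in the simulation of [1] at $m/2$.

Two questions remain open. The coefficient of $k$ in Theorem 2 is only confined between $2$ and $6$. We also do not know whether the dependence on depth can be removed from Theorem 3.

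## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Replace each $\Pi(t,h)$ by the first $m$ coordinates of the projection of $(t,h,\delta)$ onto $C_\alpha^{(m+1)}$, where $\delta>0$. The new network has $r_j\ge\delta$. At $\delta=0$ the replacement equals $\Pi(t,h)$, by (1). Projections are $1$-Lipschitz, so each unit changes by at most $\delta$ at every input. All maps in the network are Lipschitz, so the output changes uniformly by $O(\delta)$. ∎

**Proof of Lemma 2.** We use the following result [3, 4].

> Let $G\cong(\mathbb Z/2)^d$ act on a compact polyhedron $X$ and on the sphere $S^{D-1}$, in both cases with no point fixed by the whole group. If $X$ is $(D-1)$-connected, there is no continuous equivariant map $X\to S^{D-1}$.

The lemma is trivial for $D=0$. For $D\ge1$, let $X$ be the union of the faces of $Z$ of dimension at most $D$. It is $G$-invariant. It is also $(D-1)$-connected, being the $D$-skeleton of a contractible cell complex.

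Suppose an equivariant map $T$ has no zero on $X$. Then $X$ has no fixed point, since $T$ would vanish there. Dividing $T$ by its length in a $G$-invariant norm gives a map that the quoted result forbids. ∎

## Appendix B. Proof of Theorem 1

For the upper bound, compute the first $\min(2k,n)$ ReLUs by Example 1. Replace each remaining one by $x_i/2+1/4$. Its error is $\big||x_i|/2-1/4\big|\le1/4$, which gives the stated value.

For the lower bound we may assume $2k<n$. By Lemma 1 we may also assume $r_j>0$ everywhere.

**Step 1: the configurations.** Let $N=2^d$ with $d\ge1$, and put $\Gamma=(\mathbb Z/2)^d$ and $G=\Gamma\times\{\pm1\}$. Define
$$K=\{v\in\mathbb R^\Gamma:\ \|v\|_\infty\le1,\ \|v\|_1\le N/2\},\qquad Z=K^n.$$
View $p\in Z$ as an $n\times N$ matrix with rows $v^1,\dots,v^n\in K$ and columns $p_l\in[-1,1]^n$, $l\in\Gamma$. It determines $2N$ inputs
$$x_\omega(p)=\epsilon\,p_l,\qquad\omega=(l,\epsilon)\in G.$$
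Let $g=(l_0,\epsilon_0)$ act on $Z$ by $(gp)_l=\epsilon_0\,p_{l+l_0}$. Then $x_\omega(gp)=x_{g\omega}(p)$.

The group also acts on $\mathbb R^G$, by $(gf)(\omega)=f(g\omega)$. This space is the orthogonal sum of three invariant subspaces:

- the constants;
- the space $E$ of functions that are even in $\epsilon$ and have mean zero, of dimension $N-1$;
- the space $O$ of functions that are odd in $\epsilon$, of dimension $N$.

Write $\bar f$ for the mean of $f$, and $P_E,P_O$ for the orthogonal projections.

Call a scalar or vector function on $G$ *balanced* if $f(l,1)+f(l,-1)$ does not depend on $l$. For scalar $f$ this means $P_Ef=0$. The input $\omega\mapsto x_\omega(p)$ is balanced, and affine images of balanced functions are balanced.

**Step 2: a configuration on which the network is balanced.** Evaluate the network at the inputs $x_\omega(p)$, so that $t_j,h_j,r_j,z_j$ become functions on $G$. Define
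$$T_j(p)=P_E\,r_j+P_O\big(\bar r_j\,t_j-\bar t_j\,r_j\big)\ \in E\oplus O.$$
The map $T=(T_1,\dots,T_k)$ is continuous. It is equivariant because means are invariant and $P_E,P_O$ commute with $G$. Its target has dimension $(2N-1)k$ and no nonzero invariant vector.

The faces of $Z$ are products of faces of $K$. Lemma 2 therefore gives $p$ with $T(p)=0$ whose rows $v^i$ lie in faces of $K$ of dimensions $d_i$ satisfying
$$\sum_{i=1}^n d_i\le(2N-1)k.\tag{2}$$

We claim that every $z_j$ is balanced for this $p$. Suppose $z_1,\dots,z_{j-1}$ are balanced. Then so are $t_j$ and $h_j$. The equation $T_j(p)=0$ gives $P_Er_j=0$, so $r_j$ is balanced too.

Hence $f=\bar r_jt_j-\bar t_jr_j$ satisfies $P_Ef=0$. It has mean zero by construction, and $T_j(p)=0$ gives $P_Of=0$. Thus $f=0$, and $t_j/r_j$ is a constant $\kappa$ on $G$. By (1), $z_j=(a(\kappa)r_j,\,b(\kappa)h_j)$, which is balanced. This proves the claim.

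Consequently the output is balanced. There is a vector $w\in\mathbb R^n$ with
$$\tfrac12\big(F(p_l)+F(-p_l)\big)=w\qquad\text{for all }l\in\Gamma.\tag{3}$$

**Step 3: points on small faces have large variance.** For $v\in K$ put
$$\mu=\frac{\|v\|_1}{N}\le\frac12,\qquad \operatorname{Var}(v)=\frac1N\sum_l(|v_l|-\mu)^2.$$
We show that if $v$ lies in a face of dimension $e$, then
$$\operatorname{Var}(v)\ge\frac{N-e-1}{4N}.\tag{4}$$
Recall that if both $v+u$ and $v-u$ lie in $K$, they lie in every face containing $v$.

- Suppose $\mu<1/2$. Let $\nu$ be the number of coordinates with $|v_l|=1$. All small perturbations of the other coordinates stay in $K$, so $e\ge N-\nu$. Each of the $\nu$ coordinates contributes $(1-\mu)^2\ge1/4$ to the sum.
- Suppose $\mu=1/2$. Let $\nu$ be the number of coordinates with $|v_l|\in\{0,1\}$. All small perturbations $u$ of the other coordinates with $\sum_l\operatorname{sign}(v_l)u_l=0$ stay in $K$, so $e\ge N-\nu-1$. Each of the $\nu$ coordinates contributes exactly $1/4$.

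In both cases $\operatorname{Var}(v)\ge\nu/(4N)$ and $\nu\ge N-e-1$, which proves (4).

**Step 4: the error.** Let $\mathcal E$ be the maximum of $\|F-R\|$ on the cube. The $i$-th coordinate of $\frac12(R(p_l)+R(-p_l))$ is $c_i|v^i_l|/2$. By (3) and the triangle inequality,
$$\mathcal E^2\ge\sum_i\big(w_i-c_i|v_l^i|/2\big)^2\qquad\text{for every }l.$$
Average over $l$, and use that the mean minimizes the mean squared deviation. With $\theta_i=\min\{1,(d_i+1)/N\}$, inequality (4) gives
$$\mathcal E^2\ge\frac14\sum_ic_i^2\operatorname{Var}(v^i)\ge\frac1{16}\sum_ic_i^2(1-\theta_i).$$
We have $0\le\theta_i\le1$, and (2) gives $\sum_i\theta_i\le2k+n/N$. With $c=c_{2k+1}$, it follows that
$$\sum_ic_i^2\theta_i=\sum_i(c_i^2-c^2)\theta_i+c^2\sum_i\theta_i\le\sum_{i\le2k}c_i^2+\frac{c^2n}{N}.$$
Therefore $16\,\mathcal E^2\ge\sum_{i>2k}c_i^2-c^2n/N$. Letting $N\to\infty$ completes the proof. ∎

**Remark 3.** The lower bound still holds if some of the $k$ cones are replaced by units $y\mapsto M(\rho(y))\,y+\beta(\rho(y))$, where $\rho$ is scalar and $M,\beta,\rho$ are continuous. Examples are continuous scalar activations and layer normalization with a positive stabilizing constant. For such a unit take $T_j=\rho(y_j)-\overline{\rho(y_j)}\in E\oplus O$. When $T_j=0$, the unit acts as one affine map at all $2N$ inputs, so Step 2 goes through. The perturbation in Lemma 1 still converges uniformly on the cube, by continuity.

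## Appendix C. Proof of Theorem 2

**Upper bound.** Use $k-1$ cones to compute $2k-2$ of the absolute values exactly. Let $x'$ consist of the remaining coordinates. On $[-1,1]$ we have $\big||u|-u^2-\frac18\big|\le\frac18$, so it suffices to approximate $\|x'\|^2$ arbitrarily well with one cone.

For $\alpha=\pi/4$, $t=0$ and $h=(x',M)$, the first coordinate of (1) is $\frac12\sqrt{M^2+\|x'\|^2}$. As $M\to\infty$, the function $2M\big(\sqrt{M^2+\|x'\|^2}-M\big)$ tends to $\|x'\|^2$ uniformly on the cube.

**Lower bound.** By Lemma 1, assume $r_j>0$. Let $\Omega=\{\pm1\}^3$ and $\chi(\epsilon)=\epsilon_1\epsilon_2\epsilon_3$. The set $G=\{g\in\Omega:\chi(g)=1\}$ is a group under coordinatewise multiplication, isomorphic to $(\mathbb Z/2)^2$. It acts in the same way on the tetrahedron $\Delta=\operatorname{conv}G$, and hence on $Z=\Delta^n$.

A point $p=(v^1,\dots,v^n)\in Z$ determines eight inputs in the cube,
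$$x_\epsilon(p)=\tfrac14\big(\langle v^i,\epsilon\rangle-1\big)_{i=1}^n,\qquad\epsilon\in\Omega,$$
and $x_\epsilon(gp)=x_{g\epsilon}(p)$.

Expand functions on $\Omega$ as multilinear polynomials in $\epsilon$. Let $P_1$ and $P_2$ extract the parts of degree one and two, and put
$$T_j(p)=P_2\,r_j+P_1\big(\bar r_jt_j-\bar t_jr_j\big).$$
The six monomials of degree one or two restrict to nontrivial characters of $G$. So $T=(T_j)_j$ is an equivariant map into a $6k$-dimensional representation with no nonzero invariant vector. By Lemma 2, it has a zero $p$ for which at least $n-6k$ of the $v^i$ are vertices of $\Delta$.

We show by induction that each $z_j$ is affine in $\epsilon$. If the earlier ones are, then $t_j$ and $h_j$ are affine, so $r_j^2=\|h_j\|^2$ has degree at most two. Since $P_2r_j=0$, we can write
$$r_j=\bar r_j+P_1r_j+\gamma\chi.$$
The coefficient of $\chi$ in $r_j^2$ is then $2\bar r_j\gamma$. As $\bar r_j>0$, we get $\gamma=0$, so $r_j$ is affine.

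Now $\bar r_jt_j-\bar t_jr_j$ is affine, with zero mean and zero linear part, so it vanishes. Thus $t_j/r_j$ is constant, and (1) shows that $z_j$ is affine. This completes the induction, and it follows that
$$\sum_{\epsilon\in\Omega}\chi(\epsilon)F(x_\epsilon)=0.\tag{5}$$

It remains to evaluate the same sum for the target. For $g,g'\in G$ we have $\langle g,g'\rangle=3$ if $g=g'$ and $-1$ otherwise. If $\epsilon\notin G$, then $-\epsilon\in G$. Hence $\langle v,\epsilon\rangle\le1$ on $\Delta$, and $x_{\epsilon,i}\le0$. Using $|u|=2\,\mathrm{ReLU}(u)-u$, we obtain
$$\sum_{\epsilon\in\Omega}\chi(\epsilon)\,|x_{\epsilon,i}|=2\sum_{\epsilon\in G}\mathrm{ReLU}(x_{\epsilon,i}).$$
This is always nonnegative, and it equals $1$ when $v^i$ is a vertex. So $\sum_\epsilon\chi(\epsilon)\|x_\epsilon\|_1\ge n-6k$. Together with (5), this shows that the error at one of the eight inputs is at least $(n-6k)/8$. ∎

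## Appendix D. Proof of Theorem 3

The key estimate says that a polynomial family of $n$-dimensional affine spaces captures little more of a random vector than a single one does. The coefficient $1$ in front of $\sqrt n$ is essential.

**Lemma 3.** Let $Y=(Y_1,\dots,Y_n)$, where the $Y_i\in\mathbb R^2$ are independent, have mean zero and identity covariance, and satisfy $\|Y_i\|\le B$. Let $X\subset(\mathbb R^2)^n$ be the image of a polynomial map $v(u,s)$ of degree at most one in $u\in\mathbb R^n$ and at most $\ell$ in $s\in\mathbb R^q$, where $\ell,q\ge1$. Put $D=\binom{n\ell+q}{q}$. Then there is a random variable $Q\ge1$ with $\mathbb EQ\le D^2$ such that
$$\langle Y,v\rangle\le\big(\sqrt n+14B\sqrt{\log4Q}\big)\|v\|\qquad\text{for all }v\in X.$$

**Proof.** For $0\le d\le n$, let
$$\Phi_d(v)=\Big(\bigotimes_{i\in I}v_i\Big)_{|I|=d},\qquad \Phi_0=1.$$
The coordinates of $\Phi_d(Y)$ are orthonormal random variables.

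Let $U_d$ be the span of $\Phi_d(X)$. The polynomial map $\Phi_d(v(u,s))$ has degree at most $d$ in $u$ and at most $n\ell$ in $s$. Counting its monomials gives
$$\dim U_d\le D\binom{n+d}{d}\le D\,\frac{(n+d)^d}{d!}.$$
Define
$$Q=\sum_{d=0}^n\frac{d!}{(n+d)^d}\,\|P_{U_d}\Phi_d(Y)\|^2.$$
The term $d=0$ equals $1$. Since $\mathbb E\|P_{U_d}\Phi_d(Y)\|^2=\dim U_d$, we have $\mathbb EQ\le(n+1)D\le D^2$.

Let $v$ be a unit vector proportional to an element of $X$. Put $a_i=\langle Y_i,v_i\rangle$, so that $\sum_ia_i^2\le B^2$. Write $e_d$ for the $d$-th elementary symmetric polynomial. We have $\Phi_d(v)\in U_d$ and
$$\|\Phi_d(v)\|^2=e_d(\|v_1\|^2,\dots,\|v_n\|^2)\le1/d!.$$
By Cauchy–Schwarz,
$$|e_d(a)|=|\langle\Phi_d(Y),\Phi_d(v)\rangle|\le\sqrt Q\,\frac{(n+d)^{d/2}}{d!}.$$
For $\lambda>0$, this gives
$$\prod_i|1+\lambda a_i|\le\sqrt Q\sum_{d=0}^n\frac{(\lambda\sqrt n)^d}{d!}\Big(1+\frac dn\Big)^{d/2}\le2\sqrt Q\,e^{\lambda\sqrt n+32\lambda^2}.\tag{6}$$
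For the last step, split the sum at $8\lambda\sqrt n$. When $d\le8\lambda\sqrt n$, we have $(1+d/n)^{d/2}\le e^{32\lambda^2}$. Each remaining term is at most $(\sqrt2\,e\lambda\sqrt n/d)^d\le2^{-d}$.

Next, for real $a$ and $T>0$,
$$\frac1T\int_0^T\log|1+\lambda a|\,d\lambda\ge\frac{aT}{2}-16a^2T^2.\tag{7}$$
If $aT\ge-1/2$, this follows from $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. If $aT<-1/2$, use that the negative part of $\log|1+y|$ has integral $2$ over $\mathbb R$. The left side is then at least $-2/|aT|\ge-4\ge-16a^2T^2$.

Take logarithms in (6), average over $\lambda\in(0,T)$, and apply (7). Since $B^2\ge2$, we obtain
$$\langle Y,v\rangle=\sum_ia_i\le\sqrt n+\frac{\log4Q}{T}+\Big(32B^2+\frac{64}3\Big)T\le\sqrt n+\frac{\log4Q}{T}+49B^2T.$$
Choose $T=\sqrt{\log4Q}/(7B)$. ∎

**Proof of the theorem.** Affine changes of the input and output preserve $k$ and $L$, and so does subtracting an affine function of $x$ from the output. We may therefore assume that $(\xi,\varphi(\xi))$ has mean zero and identity covariance, so that $\sigma=1$. Put $Y_i=(x_i,\varphi(x_i))$.

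By (1), each cone output has the form $(s_j,\,s_j'h_j)$ for two scalars that depend on $x$. Treat these $2k$ scalars as free variables $s$. By induction over the layers, the output becomes $M(s)x+\beta(s)$, where $M$ and $\beta$ have polynomial entries of degree at most $L$. For each $x$, some value of $s$ gives $F(x)$.

Apply Lemma 3, with $q=2k+1$ and $\ell=L+1$, to the family
$$v(u,s_0,s)=\big(u,\ s_0(M(s)u+\beta(s))\big),$$
where the $i$-th coordinates of the two halves form the block $v_i$. Put $S=\sqrt n+14B\sqrt{\log4Q}$.

Let $w$ be the orthogonal projection of $\varphi(x)$ onto the span of $F(x)$. Then $v=(x,w)$ belongs to the family, and $\langle Y,v\rangle=\|v\|^2$. Hence $\|x\|^2+\|w\|^2\le S^2$, and
$$\|F(x)-\varphi(x)\|^2\ge\|\varphi(x)\|^2-\|w\|^2\ge\|\varphi(x)\|^2+\|x\|^2-S^2.$$
The mean square error is therefore at least $2n-\mathbb ES^2$.

Put $\Lambda=k\log(e+nL/k)$. Then $\log D\le q\log(e+en\ell/q)\le6\Lambda$, so Jensen's inequality gives $\mathbb E\log4Q\le14\Lambda$. If $\Lambda\le n$, it follows that $\mathbb ES^2\le n+C\sqrt{n\Lambda}$, with $C\ge1$ depending only on $B$. This is the claimed bound. If $\Lambda>n$, the bound is trivial. ∎

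## Appendix E. Proof of Proposition 1

We first approximate all $n$ squares with one projection. The method is Strassen's degeneration of a matrix product into independent scalar products [5].

Index the inputs as $x_{ij}$ with $1\le i,j\le s$, and set $x_{ij}=0$ outside this range. For $\eta>0$ and $2\le l\le2s$, define
$$U_{il}=\eta^{\,l^2-2li}\,x_{i,l-i},\qquad V_{lj}=\eta^{-2lj}\,x_{l-j,j}.$$
As $\eta\to0$, uniformly on bounded sets,
$$\eta^{(i+j)^2}(UV)_{ij}=\sum_l\eta^{(l-i-j)^2}x_{i,l-i}\,x_{l-j,j}=x_{ij}^2+O(\eta).$$

Stack $U$ above $V^\top$ to form a $2s\times(2s-1)$ matrix $B$. Then $UV$ is a block of $BB^\top$. The symmetric matrix
$$M=\begin{pmatrix}I&\delta B\\ \delta B^\top&-I\end{pmatrix}$$
has order $4s-1$, is affine in $x$, and satisfies $M^2=\operatorname{diag}(I+\delta^2BB^\top,\ I+\delta^2B^\top B)$. Its projection onto the semidefinite cone is $\frac12(M+(M^2)^{1/2})$. For fixed $\eta$, the upper left block of this projection is
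$$I+\tfrac14\delta^2BB^\top+O(\delta^4).$$
Choose $\eta$ small and then $\delta$ small. An affine readout now approximates every $x_{ij}^2$ as well as we wish on any given bounded set.

Part 1 follows because $\big|\mathrm{ReLU}(u)-\frac u2-\frac{u^2}2-\frac1{16}\big|\le\frac1{16}$ on $[-1,1]$.

For part 2, take a polynomial within $\varepsilon/2$ of ReLU on $[-1,1]$. Since $4uv=(u+v)^2-(u-v)^2$, it can be evaluated by affine operations and finitely many squarings. Perform each squaring on all $n$ coordinates with one projection, accurately enough that the accumulated error in each coordinate is at most $\varepsilon/2$. ∎

## Appendix F. Related Works

The closest earlier results fall into four groups.

- *Networks with cones.* The simulation sharpened here is due to Li et al. [1]. Later work uses second-order cones to enlarge input-convex networks [6] and to enforce output constraints [7]. We know of no earlier lower bound on the number of cones needed to approximate a ReLU layer that is independent of their dimension.

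- *Normalization as a nonlinearity.* Ni et al. show that splitting layer normalization into groups increases its nonlinearity [8]. They also show that a shallow network with one group is not universal, whereas shallow networks with many groups are [9]. Remark 3 gives a quantitative lower bound for any number of groups and any depth.

- *Conic lifts.* Chains of faces obstruct exact descriptions of convex sets by products of cones [10]. For the orthant $\mathbb R_+^n$, that argument also gives $n/2$ second-order cones. It concerns exact descriptions of a set, and does not bound the error of a network that approximates the projection onto it.

- *Techniques.* Lower bounds of Borsuk–Ulam type are classical in approximation theory [2, 11], where they usually produce a hard member of a class of targets. Here the target is fixed, and the symmetry acts on configurations of inputs. Forcing a solution onto a low-dimensional face is familiar from Tverberg-type theorems [12]. Lemma 3 uses tensor powers in the spirit of Barvinok [13]. Covering-number estimates such as [14] give related bounds for algebraic sets, up to constant or logarithmic factors.
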